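# A Short Proof of the Fischer–Igel Bound for Parallel Tempering on Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fischer and Igel gave a lower bound on the spectral gap of parallel tempering (PT) for binary restricted Boltzmann machines (RBMs), using a decomposition of the state space and a comparison along paths of swaps. We give a short elementary proof that needs neither. The key observation is that one fixed state of a layer is drawn with sufficient probability at every temperature, whatever the state of the other layer. This bounds the gap of each tempered Gibbs chain, and swaps cannot reduce the gap of the joint chain. With $N+1$ temperatures, the resulting bound exceeds the original one by a factor of at least $64(N+1)^3$, for all RBM parameters and all temperature spacings. We also show that the minimum over the two layers in the original theorem cannot be replaced by a maximum.

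*Keywords:* restricted Boltzmann machines, parallel tempering, spectral gap, minorization

## 1. Introduction

Restricted Boltzmann machines (RBMs) are Markov random fields with two layers of units [1, 2]. Their training relies on samples from Markov chains, so its accuracy depends on how fast these chains converge. A common sampler is *parallel tempering* (PT, [3, 4]), which runs Gibbs chains at several temperatures and lets them exchange states.

The closest earlier work, and the source of the theorem proved here, is the analysis of PT for RBMs by Fischer and Igel [5]. Following Woodard et al. [6], they partition the state space, bound the gaps of the restricted chains, and treat the projected chain by estimating the congestion of a system of paths. Further bounds for PT on general distributions are due to Lee and Shen [7] and Rudzis [8]. Untempered Gibbs sampling of RBMs has been analyzed for small weights [9], equal weights [10], and positive weights [11]. We know of no other derivation of the bound in [5].

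We show that this bound follows from one estimate for the logistic function and two standard facts about Markov chains, which we also prove. Section 2 fixes the notation and section 3 states the results. Section 4 contains the two general facts and section 5 the proof. The appendix gives a counterexample to a stronger form of the bound and is not used in the proof.

## 2. Background

The model and the sampler are those of [5].

### 2.1. Restricted Boltzmann machines

An RBM with $m$ visible and $n$ hidden units has states $(\boldsymbol v,\boldsymbol h)\in\Omega=\{0,1\}^m\times\{0,1\}^n$ and energy

$$E(\boldsymbol v,\boldsymbol h)=-\sum_{i=1}^n\sum_{j=1}^m h_iw_{ij}v_j-\sum_{j=1}^m b_jv_j-\sum_{i=1}^n c_ih_i$$

with real parameters. Given inverse temperatures $0=\beta_0<\dots<\beta_N=1$, let $\pi_t$ be the distribution on $\Omega$ proportional to $\exp(-\beta_tE)$. The target distribution is $\pi=\pi_N$.

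Under $\pi_t$, the units of one layer are independent given the other layer. With $\operatorname{sig}(z)=1/(1+e^{-z})$, we have

$$\pi_t(v_j=1\mid\boldsymbol h)=\operatorname{sig}\big(\beta_ta_j(\boldsymbol h)\big),\qquad a_j(\boldsymbol h)=b_j+\sum_{i=1}^n w_{ij}h_i, \tag{1}$$

and symmetrically for the hidden units.

### 2.2. Mixing rates and the spectral gap

Let $K$ be a transition matrix on a finite set, reversible with respect to a positive distribution $\mu$. Then $K$ is self-adjoint for the inner product $\langle\phi,\psi\rangle=\sum_{\boldsymbol x}\mu(\boldsymbol x)\phi(\boldsymbol x)\psi(\boldsymbol x)$, its eigenvalues lie in $[-1,1]$, and it preserves the space of functions with mean zero. Its *spectral gap* is $\operatorname{Gap}(K)=1-\lambda_2$, where $\lambda_2$ is the largest eigenvalue on that space.

If $K$ has no negative eigenvalue, the total variation distance after $\ell$ steps satisfies

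$$\|K^\ell(\boldsymbol x,\cdot)-\mu\|\le\frac{(1-\operatorname{Gap}(K))^\ell}{2\sqrt{\mu(\boldsymbol x)}}, \tag{2}$$

see [12]. We use (2) only in corollary 2.

### 2.3. Parallel tempering

The Gibbs chain $T_t$ picks one of the two layers by a fair coin and redraws it from its conditional distribution under $\pi_t$. It is reversible with respect to $\pi_t$.

The PT chain has states $\boldsymbol x=(\boldsymbol x_{[0]},\dots,\boldsymbol x_{[N]})\in\Omega^{N+1}$ and stationary distribution $\pi_{\rm PT}(\boldsymbol x)=\prod_t\pi_t(\boldsymbol x_{[t]})$. Its update matrix is

$$T=\frac12I+\frac1{2(N+1)}\sum_{t=0}^N\widetilde T_t, \tag{3}$$

where $\widetilde T_t$ applies $T_t$ to $\boldsymbol x_{[t]}$ and leaves the other components unchanged. For each $t<N$, the swap matrix $Q$ exchanges $\boldsymbol x_{[t]}$ and $\boldsymbol x_{[t+1]}$ with probability

$$\frac1{2N}\min\left\{1,\frac{\pi_t(\boldsymbol x_{[t+1]})\,\pi_{t+1}(\boldsymbol x_{[t]})}{\pi_t(\boldsymbol x_{[t]})\,\pi_{t+1}(\boldsymbol x_{[t+1]})}\right\},$$

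and with the remaining probability it stays at $\boldsymbol x$. The PT transition matrix is $P=QTQ$. The matrices $T$, $Q$, and $P$ are reversible with respect to $\pi_{\rm PT}$.

## 3. Main Result

As in [5], define the activation ratios

$$f_j=\frac{\min_{\boldsymbol h}\pi(v_j=1\mid\boldsymbol h)}{\max_{\boldsymbol h}\pi(v_j=1\mid\boldsymbol h)},\qquad g_i=\frac{\min_{\boldsymbol v}\pi(h_i=1\mid\boldsymbol v)}{\max_{\boldsymbol v}\pi(h_i=1\mid\boldsymbol v)},$$

and put $F=\prod_{j=1}^mf_j$ and $G=\prod_{i=1}^ng_i$. All these numbers lie in $(0,1]$.

**Theorem 1.** *For every RBM and every choice of inverse temperatures,*

$$\operatorname{Gap}(P)\ge\alpha:=\frac1{16(N+1)}\max\left\{\frac F{2^m},\frac G{2^n}\right\}. \tag{4}$$

We prove this in section 5. It implies the theorem of Fischer and Igel, which involves the quantities

$$\Delta_b=\sum_j|b_j|,\qquad\Delta_c=\sum_i|c_i|,\qquad\Delta=\sum_{i,j}|w_{ij}|+\Delta_b+\Delta_c,\qquad\delta=\max_t(\beta_{t+1}-\beta_t).$$

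**Corollary 1** (theorem 1 of [5]). *We have $\operatorname{Gap}(P)\ge\min\{\alpha_1,\alpha_2,\alpha_3,\alpha_4\}$, where*

$$\begin{aligned}\alpha_1&=\frac{e^{-\Delta_c}F^2}{2^{n+10}(N+1)^4},&\qquad\alpha_2&=\frac{e^{-\Delta_c-\delta\Delta}F^2}{2^8(N+1)^4},\\[4pt]\alpha_3&=\frac{e^{-\Delta_b}G^2}{2^{m+10}(N+1)^4},&\alpha_4&=\frac{e^{-\Delta_b-\delta\Delta}G^2}{2^8(N+1)^4}.\end{aligned}$$

*Proof.* If $m\le n$, then $2^{-m}F\ge2^{-n}e^{-\Delta_c}F^2$, so $\alpha\ge64(N+1)^3\alpha_1$. If $n\le m$, then in the same way $\alpha\ge64(N+1)^3\alpha_3$. ∎

The bounds in [5] on the convergence rate and the bias improve accordingly.

**Corollary 2.** *For every starting state $\boldsymbol x$,*

$$\|P^\ell(\boldsymbol x,\cdot)-\pi_{\rm PT}\|\le\frac{(1-\alpha)^\ell}{2\sqrt{\pi_{\rm PT}(\boldsymbol x)}}.$$

*If $|\psi|\le1$, the expectations of $\psi$ under $P^\ell(\boldsymbol x,\cdot)$ and $\pi_{\rm PT}$ differ by at most twice this bound.*

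*Proof.* By (3), $T$ is nonnegative definite, and hence so is $QTQ$. Thus (2) applies. The second claim follows from the definition of the total variation distance. ∎

The second claim covers the sampled term of the log-likelihood gradient, since each partial derivative of $E$ with respect to a parameter lies in $[-1,0]$.

Our proof of corollary 1 chooses the smaller layer. One may ask whether the inequality $\operatorname{Gap}(P)\ge\min\{\alpha_1,\alpha_2\}$ holds regardless of the layer sizes. It does not.

**Proposition 1.** *For each integer $k\ge2$ there is an RBM with $m=2k+1$ and $n=1$, and a uniform temperature spacing with $N\le3k^4$, such that*

$$\operatorname{Gap}(P)\le6k\,(4/5)^k\qquad\text{and}\qquad\min\{\alpha_1,\alpha_2\}\ge Ck^{-16},$$

*where $C>0$ is an absolute constant.*

The construction is given in Appendix A.

## 4. Bounding the Spectral Gap of PT

Neither lemma in this section is new. The first is Doeblin's classical minorization bound. See [13] for its use with Gibbs samplers, and [14] for the passage from a fixed to a random order of updates.

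**Lemma 1.** *Let $K$ be a transition matrix on a finite set, $\nu$ a distribution, and $\eta\ge0$, with $K(\boldsymbol x,\boldsymbol y)\ge\eta\,\nu(\boldsymbol y)$ for all $\boldsymbol x,\boldsymbol y$. If $K\phi=\lambda\phi$ for a nonconstant real function $\phi$, then $\lambda\le1-\eta$.*

*Proof.* The matrix $R(\boldsymbol x,\boldsymbol y)=K(\boldsymbol x,\boldsymbol y)-\eta\,\nu(\boldsymbol y)$ has nonnegative entries and row sums $1-\eta$, and $K\phi-R\phi$ is constant. If $\phi$ is largest at $\boldsymbol x$ and smallest at $\boldsymbol x'$, then

$$\lambda\big(\phi(\boldsymbol x)-\phi(\boldsymbol x')\big)=R\phi(\boldsymbol x)-R\phi(\boldsymbol x')\le(1-\eta)\big(\phi(\boldsymbol x)-\phi(\boldsymbol x')\big).\qquad∎$$

The second lemma combines the usual diagonalization of a product chain [15] with the fact that $Q$ is a contraction. Comparisons of this kind are standard in the study of tempering [16, 6].

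**Lemma 2.** $\displaystyle\operatorname{Gap}(P)\ge\gamma:=\frac{\min_t\operatorname{Gap}(T_t)}{2(N+1)}$.

*Proof.* For each $t$, choose an orthonormal eigenbasis of $T_t$ containing the constant function $1$. The products $\prod_t\phi_t(\boldsymbol x_{[t]})$, with one factor from each basis, form an orthonormal basis with respect to $\pi_{\rm PT}$. If $\phi_t$ has eigenvalue $\theta_t\in[-1,1]$, then by (3) the product is an eigenfunction of $T$ with eigenvalue

$$1-\frac1{2(N+1)}\sum_{t=0}^N(1-\theta_t).$$

This lies in $[0,1-\gamma]$ unless every factor is the constant $1$. So $T$ has operator norm at most $1-\gamma$ on the functions with mean zero. The matrix $Q$ preserves this space and has norm at most $1$. Hence $QTQ$ has norm at most $1-\gamma$ on it. ∎

## 5. Proof of the main result

By the symmetry between the layers, it suffices to prove $\operatorname{Gap}(P)\ge\varepsilon/(16(N+1))$ for $\varepsilon=2^{-m}F$.

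### 5.1. Step 1: Finding one visible state for all temperatures

We choose $\boldsymbol v^*$ such that $\pi_t(v_j=v_j^*\mid\boldsymbol h)\ge f_j/2$ for all $j$, $t$, and $\boldsymbol h$.

If $a_j(\boldsymbol h)\le0$ for all $\boldsymbol h$, put $v_j^*=0$. By (1), this value always has conditional probability at least $1/2\ge f_j/2$.

Otherwise put $v_j^*=1$. In this case the denominator of $f_j$ exceeds $1/2$, so $\operatorname{sig}(a_j(\boldsymbol h))\ge f_j/2$ for all $\boldsymbol h$. Since $0\le\beta_t\le1$, the probability $\operatorname{sig}(\beta_ta_j(\boldsymbol h))$ lies between $1/2$ and $\operatorname{sig}(a_j(\boldsymbol h))$, so it is also at least $f_j/2$.

Conditional independence now gives

$$\pi_t(\boldsymbol v^*\mid\boldsymbol h)\ge\varepsilon\qquad\text{for all }t\text{ and }\boldsymbol h. \tag{5}$$

### 5.2. Step 2: Bounding $\operatorname{Gap}(T_t)$ and $\operatorname{Gap}(P)$

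Let $\nu_t$ be the distribution of $(\boldsymbol v^*,\boldsymbol H)$ with $\boldsymbol H$ drawn from $\pi_t(\cdot\mid\boldsymbol v^*)$. With probability $1/4$, two steps of $T_t$ redraw first the visible and then the hidden layer. By (5), therefore,

$$T_t^2(\boldsymbol x,\boldsymbol y)\ge\frac\varepsilon4\,\nu_t(\boldsymbol y)\qquad\text{for all }\boldsymbol x,\boldsymbol y\in\Omega.$$

Apply lemma 1 to $T_t^2$ and a mean-zero eigenfunction of $T_t$ with eigenvalue $\lambda_2$. It yields $\lambda_2^2\le1-\varepsilon/4\le(1-\varepsilon/8)^2$, so $\operatorname{Gap}(T_t)\ge\varepsilon/8$ for every $t$. Lemma 2 gives $\operatorname{Gap}(P)\ge\varepsilon/(16(N+1))$, which proves theorem 1. ∎

## 6. Discussion

The argument in [5] invokes five general theorems, among them a decomposition theorem and a path comparison theorem. Most of its length goes into counting paths and estimating stationary weights and swap probabilities along them. It also discards the swaps and uses a product chain and Dobrushin's coefficient, but only within each cell of its partition. The new ingredient here is inequality (5), which lets this elementary part of the argument work on the whole state space. The partition, the projected chain, and the paths are then unnecessary. The general idea of bounding a tempering chain by its slowest tempered chain appears, for simulated tempering, in [17].

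Our proof uses only the reversibility of $Q$. Theorem 1 thus holds for any reversible swap rule, including $Q=I$, and with the same value for every spacing. It does not measure the benefit of swapping. Since it dominates corollary 1, the dependence of that corollary on $\delta$ should not be read as support for a particular spacing.

Section 5.5 of [5] arrives at the inequality $\operatorname{Gap}(P)\ge\min\{\alpha_1,\alpha_2\}$ before exchanging the layers. We have proved this inequality for $m\le n$, and proposition 1 shows that it is false in general. So the derivation in [5] cannot be correct as written, although the theorem stated there is true.

The same section of [5] computes the ratio of the extreme probabilities of $v_j=0$, whereas the theorem uses $v_j=1$. Our conclusions hold under either convention. Step 1 works equally with the values $0$ and $1$ exchanged and $a_j$ replaced by $-a_j$, and Appendix A treats both conventions.

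## 7. Conclusion

The Fischer–Igel bound follows from a minorization of the Gibbs chain that holds uniformly over the temperatures. This gives a short proof and a stronger bound, in which the activation ratios are not squared, the factors involving $\Delta$, $\Delta_b$, and $\Delta_c$ disappear, and $(N+1)^4$ becomes $N+1$. Showing when swaps speed up the sampling of RBMs requires a different kind of estimate.

## References

[1] P. Smolensky, Information processing in dynamical systems: Foundations of harmony theory, in: Parallel Distributed Processing, vol. 1, MIT Press, 194–281, 1986.

[2] G. E. Hinton, Training products of experts by minimizing contrastive divergence, Neural Computation 14 (2002) 1771–1800.

[3] C. J. Geyer, Markov chain Monte Carlo maximum likelihood, in: Proceedings of the 23rd Symposium on the Interface, 156–163, 1991.

[4] G. Desjardins, A. Courville, Y. Bengio, P. Vincent, O. Delalleau, Parallel tempering for training of restricted Boltzmann machines, in: Proceedings of AISTATS, 145–152, 2010.

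[5] A. Fischer, C. Igel, A bound for the convergence rate of parallel tempering for sampling restricted Boltzmann machines, Theoretical Computer Science 598 (2015) 102–117.

[6] D. B. Woodard, S. C. Schmidler, M. Huber, Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions, The Annals of Applied Probability 19 (2009) 617–640.

[7] H. Lee, Z. Shen, Improved bound for mixing time of parallel tempering, arXiv:2304.01303, 2023.

[8] P. Rudzis, Spectral gap bounds for parallel tempering derived from the partition function, arXiv:2612.04551, 2026.

[9] C. Tosh, Mixing rates for the alternating Gibbs sampler over restricted Boltzmann machines and friends, in: Proceedings of ICML, 840–849, 2016.

[10] Y. Kwon, Q. Qin, G. Wang, Y. Wei, A phase transition in sampling from restricted Boltzmann machines, arXiv:2410.08423, 2024.

[11] W. Feng, H. Guo, M. Yang, Rapid mixing in positively weighted restricted Boltzmann machines, arXiv:2604.00963, 2026.

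[12] P. Diaconis, D. Stroock, Geometric bounds for eigenvalues of Markov chains, The Annals of Applied Probability 1 (1991) 36–61.

[13] J. S. Rosenthal, Minorization conditions and convergence rates for Markov chain Monte Carlo, Journal of the American Statistical Association 90 (1995) 558–566.

[14] A. A. Johnson, G. L. Jones, R. C. Neath, Component-wise Markov chain Monte Carlo: Uniform and geometric ergodicity under mixing and composition, Statistical Science 28 (2013) 360–375.

[15] P. Diaconis, L. Saloff-Coste, Logarithmic Sobolev inequalities for finite Markov chains, The Annals of Applied Probability 6 (1996) 695–750.

[16] N. Madras, Z. Zheng, On the swapping algorithm, Random Structures and Algorithms 22 (2003) 66–97.

[17] N. Madras, D. Randall, Markov chain decomposition for convergence rate analysis, The Annals of Applied Probability 12 (2002) 581–606.

[18] N. Bhatnagar, D. Randall, Torpid mixing of simulated tempering on the Potts model, in: Proceedings of SODA, 478–487, 2004.

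[19] D. B. Woodard, S. C. Schmidler, M. Huber, Sufficient conditions for torpid mixing of parallel and simulated tempering, Electronic Journal of Probability 14 (2009) 780–804.

## Appendix A. The minimum over the two layers is necessary

We prove proposition 1 by constructing a set whose outgoing probability flow is small at every temperature. This is the known mechanism behind slow mixing of tempering at a discontinuous phase transition [18, 19].

**The RBM.** Let $n=1$, $m=2k+1$, and $c_1=0$. Define the other parameters by

$$\big(a_j(0),a_j(1)\big)=(b_j,\,b_j+w_{1j})=\begin{cases}(k^3,\ k^2)&\text{if }1\le j\le k,\\(k,\ k^2)&\text{if }k<j\le2k,\\(k,\ k+k^2(k-1)^2)&\text{if }j=m.\end{cases}$$

Then

$$\sum_ja_j(0)=\sum_ja_j(1)=k^4+k^2+k \tag{A.1}$$

and $\Delta=3k^4-2k^3+k^2+k\le3k^4$. Take $N=\Delta$ and $\beta_t=t/N$, so that $\delta\Delta=1$.

We repeatedly use $1-\operatorname{sig}(z)^d\le de^{-z}$ for positive integers $d$. All $a_j(h)$ are at least $k$, so $F\ge1-(2k+1)e^{-k}\ge1-5e^{-2}>0$. Since $\Delta_c=0$, this gives $\min\{\alpha_1,\alpha_2\}\ge Ck^{-16}$.

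**A test function.** Let $A=\{(\boldsymbol v,h):v_1=\dots=v_k=1\}$, and let $\phi(\boldsymbol x)$ count the components of $\boldsymbol x$ that lie in $A$. Swaps do not change this count, so $Q\phi=\phi$ and $\langle\phi,P\phi\rangle=\langle\phi,T\phi\rangle$. By reversibility and (3),

$$\langle\phi,(I-T)\phi\rangle=\frac12\sum_{\boldsymbol x,\boldsymbol y}\pi_{\rm PT}(\boldsymbol x)T(\boldsymbol x,\boldsymbol y)\big(\phi(\boldsymbol x)-\phi(\boldsymbol y)\big)^2=\frac1{2(N+1)}\sum_{t=0}^NJ_t,$$

where $J_t=\sum_{\boldsymbol z\in A,\,\boldsymbol z'\notin A}\pi_t(\boldsymbol z)T_t(\boldsymbol z,\boldsymbol z')$. The Rayleigh quotient of $\phi$ minus its mean gives

$$\operatorname{Gap}(P)\le\frac{\langle\phi,(I-P)\phi\rangle}{\operatorname{Var}\phi}\le\frac{\max_tJ_t}{2\operatorname{Var}\phi}. \tag{A.2}$$

**Bounding the variance.** With $p_t=\pi_t(A)$, we have $\operatorname{Var}\phi=\sum_tp_t(1-p_t)$. Since $p_0=2^{-k}$ and $p_N\ge1-ke^{-k^2}>1/2$, some $t$ satisfies $p_t\le1/2<p_{t+1}$. Any two energies differ by at most $\Delta=N$, so

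$$\frac{\pi_{t+1}(\boldsymbol z)}{\pi_t(\boldsymbol z)}=\frac{e^{-E(\boldsymbol z)/N}}{\sum_{\boldsymbol z'}\pi_t(\boldsymbol z')e^{-E(\boldsymbol z')/N}}\le e.$$

Hence $p_t\ge1/(2e)$ and $\operatorname{Var}\phi\ge1/(4e)$.

**Bounding the flow.** Fix any $t$. Write $\rho_h=\pi_t(h)$ for the marginal of the hidden unit, and $s_r=\operatorname{sig}(\beta_tk^r)^k$ for $r=1,2,3$. Only a visible update can leave $A$, so

$$J_t=\tfrac12\,\rho_0s_3(1-s_3)+\tfrac12\,\rho_1s_2(1-s_2).$$

By (A.1), the two states with $\boldsymbol v=(1,\dots,1)$ have the same energy. With $u_h=\operatorname{sig}(\beta_ta_m(h))$, this says

$$\rho_0\,s_3\,s_1\,u_0=\rho_1\,s_2^2\,u_1.$$

Since $1/2\le u_0\le u_1\le1$ and $s_1\ge2^{-k}$, it follows that

$$\rho_0s_3\le2^{k+1}s_2^2\qquad\text{and}\qquad(\rho_1s_2)^2\le\rho_1s_2^2\le s_1.$$

Using $\operatorname{sig}(1/2)<5/8$, we bound the two terms of $J_t$ in turn.

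- If $\beta_tk^2\le1/2$, then $\rho_0s_3\le2(25/32)^k$. Otherwise $1-s_3\le ke^{-k/2}$.
- If $\beta_tk\le1/2$, then $\rho_1s_2\le(5/8)^{k/2}$. Otherwise $1-s_2\le ke^{-k/2}$.

Each of these four bounds is at most $k(4/5)^k$, so $J_t\le k(4/5)^k$. Now (A.2) gives $\operatorname{Gap}(P)\le2ek(4/5)^k\le6k(4/5)^k$. ∎

**The other convention.** By (A.1), negating all parameters of this RBM is the same as relabeling each $v_j$ as $1-v_j$, up to an additive constant in the energy. This preserves $\operatorname{Gap}(P)$, $\Delta$, and $\Delta_c$. Proposition 1 therefore also holds when $f_j$ is defined through the probabilities of $v_j=0$.
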